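\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\GP}{\mathcal{GP}}

\begin{document}

\title{A Sharp Limit on Adaptive Bayesian Cubature\\ when a Mat\'ern Model Is Nearly Correct}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\emph{Bayesian cubature} (BC) with a Gaussian prior gains nothing from placing its nodes adaptively, and this has motivated hierarchical, non-stationary priors.
We ask how far a prior must depart from a Gaussian model before adaptation pays.
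The setting is integration over $[0,1]^d$ from exact evaluations, with an isotropic Mat\'ern Gaussian process as the reference model.
Suppose that, on every fixed design containing a given non-empty set of initial nodes, this model reports the posterior mean and standard deviation of every linear functional to within $\varepsilon\le 1/2$ standard deviations, in root mean square.
First, we prove that with $n$ further evaluations no adaptive method improves on the best non-adaptive error by more than a factor of order $1+\varepsilon\sqrt n$.
Second, for each $\varepsilon\in(0,1/2]$ we construct a single hierarchical Gaussian prior that attains this factor for all $n$.
Thus adaptation gains at most a constant factor while $n\le\varepsilon^{-2}$, yet an arbitrarily small discrepancy can allow it to improve the order of convergence by one half.
\end{abstract}

\section{Introduction}

This paper concerns the problem of approximating
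\begin{equation}
I(f):=\int_D f(x)\,\mathrm dx,\qquad D=[0,1]^d, \label{eq:I}
\end{equation}
from a small number of evaluations of a continuous function $f$.
In \emph{Bayesian cubature} (BC) the integrand is given a prior distribution, and the output is the posterior distribution of \eqref{eq:I} \citep{Diaconis,Briol,MK}.
The standard prior is a Gaussian process.
Its posterior variance does not depend on the observed values, so the nodes may as well be chosen in advance.

\citet{Fisher} obtained adaptive behaviour from a hierarchical prior, whose non-stationary covariance is learned from the data.
In their experiments it outperformed a stationary Mat\'ern model.
Such a change of prior can help in two ways: it can give better inference from a given design, and it can lead to a better design.
We determine how large the second benefit can be when the first is small.
Earlier work on this question falls into three groups.

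\paragraph{Gaussian Models:}
\citet{WW} proved that adaptation does not reduce the average error of linear problems under a class of measures that includes the Gaussian ones.
Adaptive stopping was treated by \citet{Was}; see also \citet{Ritter}.
These are the results closest to ours.
They use the exact form of the prior, and give no bound when the Gaussian formulae hold only approximately.

\paragraph{Non-Gaussian Models:}
Adaptation is known to help for priors on monotone functions \citep{Novak} and on functions with a singularity \citep{WG}.
Within BC, \citet{KH} gave convergence guarantees for adaptive methods based on transformed Gaussian processes, and \citet{Weiland} developed an adaptive tree of local models.
These works do not bound the gain from adaptation in terms of a distance to the standard model.

\paragraph{Approximately Correct Models:}
\citet{KB} characterised when prediction under a misspecified mean and covariance is asymptotically optimal among linear predictors.
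\citet{BA} identified non-Gaussian fields for which linear prediction is asymptotically as accurate as the posterior mean.
Results of this kind compare estimators at given sampling locations.
Our example shows that near-optimality of the Gaussian formulae, even on all fixed designs, need not carry over to adaptive designs.

\paragraph{Outline:}
Section~\ref{sec:background} sets out the notation.
Section~\ref{sec:lower} defines the priors for which a Mat\'ern model is correct to within $\varepsilon$ on fixed designs, and states that adaptation gains at most a factor of order $1+\varepsilon\sqrt n$ for them.
Section~\ref{sec:example} constructs a prior that attains this factor, given at least one initial node.
To our knowledge both results are new.
The proofs are in the appendices.

\section{Background}\label{sec:background}

We recall adaptive methods in Section~\ref{sub:adaptive} and the reference model in Section~\ref{sub:standard}.

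\subsection{Adaptive Cubature Methods}\label{sub:adaptive}

A \emph{prior} is a Borel probability measure $\P$ on $C(D)$ with $\sup_x\E f(x)^2<\infty$.
As in the algorithms of \citet{Fisher}, the integrand is first evaluated on a fixed finite set $X_0\subset D$ of \emph{initial nodes}.
A \emph{design} is a finite set $X$ with $X_0\subseteq X\subset D$, and $f_X$ is the vector of values of $f$ on $X$.
All evaluations are exact.

An \emph{adaptive method} selects further nodes one at a time, decides when to stop, and returns an estimate $Q$.
Each decision is a measurable function of the values seen so far and of an independent random seed.
The \emph{error} of the method is $(\E[(I(f)-Q)^2])^{1/2}$.
Let $e_n^{\rm ad}(\P)$ be the infimum of the error over methods whose expected number of further nodes is at most $n$.
Let $e_n^{\rm non}(\P)$ be the infimum over methods that use a fixed design with at most $n$ further nodes, and any estimator.

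\subsection{Standard Bayesian Cubature}\label{sub:standard}

The reference model is $\GP(0,k)$, where $k$ is a fixed isotropic Mat\'ern covariance of smoothness $\nu>0$.
Its spectral density is proportional to $(\kappa^2+|\xi|^2)^{-s}$ for some $\kappa>0$.
The two exponents used below are
\[
s:=\nu+\frac d2,\qquad \alpha:=\frac sd+\frac12 .
\]

\paragraph{Notation}
The letters $c$ and $C$ denote positive constants that depend only on $d$, $k$ and $X_0$, and may change from line to line.
We write $a\asymp b$ if $cb\le a\le Cb$.
The Lebesgue measure of a set $A$ is $|A|$.

For a finite signed measure $\lambda$ on $D$, put $\lambda(f):=\int f\,\mathrm d\lambda$ and $z_\lambda:=\int k(\cdot,x)\,\mathrm d\lambda(x)$.
We identify $I$ with Lebesgue measure on $D$.
Given $f_X$, the reference model reports a normal distribution for $\lambda(f)$, with mean and variance
\begin{equation}
\mu_X(\lambda)=(z_\lambda)_X^\top K_{XX}^{-1}f_X,\qquad
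\sigma_X(\lambda)^2=\lambda(z_\lambda)-(z_\lambda)_X^\top K_{XX}^{-1}(z_\lambda)_X, \label{eq:std}
\end{equation}
where $K_{XX}=(k(x,y))_{x,y\in X}$.
The case $\lambda=I$ is standard BC.
It is well known that, for $n\geq1$,
\begin{equation}
\inf\{\sigma_X(I): X\text{ has at most $n$ further nodes}\}\asymp n^{-s/d}. \label{eq:rate}
\end{equation}
Quasi-uniform designs give the upper bound \citep[Thm.~5.6]{MK}.
The lower bound is classical, and also follows from Theorem~\ref{thm:lower} with $\varepsilon=0$.

\section{A Limit to Adaptation?}\label{sec:lower}

Now let the integrand be drawn from an arbitrary prior $\P$.
Write
\[
\tilde\mu_X(\lambda):=\E[\lambda(f)\mid f_X],\qquad \tilde\sigma_X(\lambda):=\V[\lambda(f)\mid f_X]^{1/2}
\]
for the true posterior mean and standard deviation, which are to be compared with \eqref{eq:std}.

\begin{defn}
A prior is \emph{$\varepsilon$-standard} if, for every design $X$ and every finite signed measure $\lambda$,
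\begin{equation}
\E\Big[\big(\tilde\mu_X(\lambda)-\mu_X(\lambda)\big)^2+\big(\tilde\sigma_X(\lambda)-\sigma_X(\lambda)\big)^2\Big]\le\varepsilon^2\sigma_X(\lambda)^2 . \label{eq:def}
\end{equation}
\end{defn}

When the true posterior is normal, the left side of \eqref{eq:def} is the mean squared $2$-Wasserstein distance between it and the reported posterior.
The smallest error on a design $X$ is $(\E\,\tilde\sigma_X(I)^2)^{1/2}$, which by \eqref{eq:def} lies between $(1-\varepsilon)\sigma_X(I)$ and $(1+\varepsilon)\sigma_X(I)$.
Hence every $\varepsilon$-standard prior with $\varepsilon\le1/2$ satisfies
\begin{equation}
e_n^{\rm non}(\P)\asymp n^{-s/d}. \label{eq:non}
\end{equation}

Condition \eqref{eq:def} is an average over the data, with the design fixed beforehand.
An adaptive method may steer towards the exceptional combinations of design and data.
Our first result limits what it can achieve by doing so.

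\begin{thm}[Lower bound]\label{thm:lower}
Let $k$ be as in Section~\ref{sub:standard} and let $X_0$ be finite, possibly empty.
There is $c>0$ such that, for all $0\le\varepsilon\le1/2$, all $\varepsilon$-standard priors $\P$ and all $n\ge1$,
\[
e_n^{\rm ad}(\P)\ \ge\ c\,\frac{n^{-s/d}}{1+\varepsilon\sqrt n}.
\]
\end{thm}

The proof, in Appendix~\ref{app:lower}, places a number of disjoint balls in $D$ that is a multiple of $n$, as in the bump function method of \citet{Bakhvalov}.
A run that avoids a ball can be reproduced from the values of $f$ outside it, an observation familiar from block sensitivity \citep{Nisan}.
These values are a limit of fixed designs, so \eqref{eq:def} applies, and each avoided ball leaves an error of order $n^{-\alpha}$.
The errors need not be independent, since the prior has no product structure.
The main step is to show that they nevertheless accumulate like $\min(n,\varepsilon^{-2})$ independent terms.

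\section{A Prior that Attains the Limit}\label{sec:example}

In this section $X_0$ is non-empty and $0<\varepsilon\le1/2$.
We construct a hierarchical Gaussian prior in which the initial data determine a hyperparameter $\theta$, and $\theta$ determines where to sample next.

\subsection{A Hierarchical Process Model}\label{sub:model}

Let $p$ be the smallest even integer greater than $4\alpha$.
The hyperparameter is $\theta=(\theta_0,\dots,\theta_{p-1})\in D^p$.
It defines the points
\begin{equation}
y_i:=\theta_0+i\theta_1+\dots+i^{p-1}\theta_{p-1}\pmod 1,\qquad i\ge1. \label{eq:weyl}
\end{equation}
If $\theta$ is uniform then any $p$ of the $y_i$ are independent and uniform on $D$.
Indeed, their Vandermonde matrix is a non-singular integer matrix, so it preserves Haar measure on the torus.
This is the usual polynomial construction of limited independence \citep{Joffe}.

Put $m:=\lceil s\rceil$ and let $\mathbf e$ be the first coordinate vector.
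For $x\in D$ and $0<\eta\le1$, define the scaled difference
\[
L_{x,\eta}(f):=\eta^{-\nu}\sum_{l=0}^m(-1)^l\binom ml f(x+l\eta\mathbf e)
\]
if $x+m\eta\mathbf e\in D$, and $L_{x,\eta}:=0$ otherwise.
For each level $j\ge1$, set
\begin{equation}
L_j:=\sum_{i=1}^{2^j}L_{y_i,\eta_j},\qquad w_j:=\frac{2^j}{\delta},\qquad \rho_j:=\frac{2^{-j\alpha}}{\delta}. \label{eq:param}
\end{equation}
Here $\delta=c_0\varepsilon$ for a small constant $c_0\le1$, and the steps $\eta_j$ decrease rapidly.
Both are specified in Appendix~\ref{app:example}.

Let $k_0$ be the covariance of the reference model after conditioning on its values at $X_0$.
Take $g_0\sim\GP(0,k_0)$ and, independently of it, independent standard normal variables $\zeta_1,\zeta_2,\dots$
For fixed $\theta$, define $k_\theta$ to be the conditional covariance of $g_0$ given all of
\begin{equation}
Y_j:=I(g_0)+\rho_j\zeta_j-w_jL_j(g_0),\qquad j\ge1. \label{eq:Y}
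\end{equation}
By joint Gaussianity, $k_\theta$ does not depend on the values of the $Y_j$, and $k_0-k_\theta$ is positive semi-definite.
The prior $\P_\varepsilon$ is generated in three steps.
\begin{enumerate}
\item Draw $f_{X_0}\sim\mathcal N(0,K_{X_0X_0})$. Let $\bar f$ be its interpolant in the span of $\{k(\cdot,x):x\in X_0\}$.
\item Let $\theta$ be a fixed measurable function of $f_{X_0}$ that is uniformly distributed on $D^p$.\footnote{If $X_0$ has at least $pd$ points, one can whiten $f_{X_0}$ and apply the normal distribution function to $pd$ coordinates. With fewer points, one can split the digits of a single uniform variable.}
\item Draw $g\mid f_{X_0}\sim\GP(0,k_\theta)$ and set $f:=\bar f+g$.
\end{enumerate}
The process $g$ vanishes on $X_0$.
Its increments have no larger variance than those of the Mat\'ern process, so it has continuous paths by Kolmogorov's criterion.
Each $k_\theta(x,y)$ is a limit of finite-dimensional conditional covariances, and is therefore measurable in $\theta$.
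Thus $\P_\varepsilon$ is a prior.

The idea behind \eqref{eq:Y} is borrowed from secret sharing \citep{Shamir}.
A noisy copy of the integral is split into $2^j$ shares, which are stored in very fine oscillations at $y_1,\dots,y_{2^j}$.
A design that misses one share learns almost nothing from the others.
A fixed design that is likely to collect them all must be very dense outside a set of volume $O(2^{-j})$.
Such a design already determines the integral to within $O(2^{-j\alpha})$, which is well below the noise level $\rho_j$.

\subsection{Adaptive Choice of the Nodes}\label{sub:nodes}

A method that has seen $f_{X_0}$ knows $\theta$ and $\bar f$.
With at most $(m+1)2^j$ further evaluations it can compute
\[
Q_j:=I(\bar f)+w_jL_j(f-\bar f).
\]
Given $f_{X_0}$, the difference $I(f)-Q_j=I(g)-w_jL_j(g)$ is centred.
By \eqref{eq:Y}, its variance is
\begin{equation}
\V[I(g_0)-w_jL_j(g_0)\mid Y_1,Y_2,\dots]=\rho_j^2\,\V[\zeta_j\mid Y_1,Y_2,\dots]\le\rho_j^2. \label{eq:Qerr}
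\end{equation}
The error with $n$ further nodes is therefore $O(\varepsilon^{-1}n^{-\alpha})$.
The substantial part of the next result is that \eqref{eq:def} holds for all designs, however large or irregular.

\begin{thm}[Matching example]\label{thm:example}
Let $k$ be as in Section~\ref{sub:standard} and let $X_0$ be finite and non-empty.
There is $C>0$ with the following property.
For each $0<\varepsilon\le1/2$, the parameters in \eqref{eq:param} can be chosen so that:
\begin{enumerate}
\item[(i)] $\P_\varepsilon$ is $\varepsilon$-standard;
\item[(ii)] for every $n\ge1$, some deterministic method, which chooses at most $n$ further nodes in one batch after seeing $f_{X_0}$, has error under $\P_\varepsilon$ at most
\[
C\,\frac{n^{-s/d}}{1+\varepsilon\sqrt n}.
\]
\end{enumerate}
\end{thm}

Together with \eqref{eq:non}, the two theorems give the exact order of the largest gain.

\begin{cor}
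Under the assumptions of Theorem~\ref{thm:example}, uniformly in $0<\varepsilon\le1/2$ and $n\ge1$,
\[
\sup_{\P\ \varepsilon\text{-standard}}\ \frac{e_n^{\rm non}(\P)}{e_n^{\rm ad}(\P)}\ \asymp\ \frac{e_n^{\rm non}(\P_\varepsilon)}{e_n^{\rm ad}(\P_\varepsilon)}\ \asymp\ 1+\varepsilon\sqrt n .
\]
\end{cor}

For instance, take $d=1$ and $\nu=3/2$, the smoothness used by \citet{Fisher}.
Under $\P_\varepsilon$ the optimal non-adaptive rate is $n^{-2}$ and the optimal adaptive rate is $n^{-5/2}$, however small $\varepsilon$ is.
In general the exponent $\alpha$ coincides with Bakhvalov's exponent for randomised integration on a Sobolev ball of order $s$.
Randomisation is not the source of the gain here, because a random design independent of $f$ is no better on average than the best fixed design.

\section{Conclusion}

For isotropic Mat\'ern models, we have determined how stable the absence of a gain from adaptation is.
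A prior that differs from the reference model by $\varepsilon$ on fixed designs allows only a constant gain up to $\varepsilon^{-2}$ evaluations, and can allow a gain of order $\varepsilon\sqrt n$ afterwards.
In particular, close agreement between a stationary and a non-stationary model on fixed designs does not show that the latter is of no use for sequential design.

The example is not a practical proposal, since its rules have very large weights and rely on exact evaluations.
We do not claim that the one-step acquisition function used by \citet{Fisher} finds its nodes.
Noisy evaluations, and the tensor product kernels that those authors use when $d>1$, are not covered.
It also remains open whether the second term in \eqref{eq:def} can be dropped from the hypothesis of Theorem~\ref{thm:lower} when the prior has covariance $k$.

\appendix
\section*{Appendices}

The proofs are arranged in three parts:
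\begin{itemize}
\item Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower}.
\item Appendix~\ref{app:example} proves Theorem~\ref{thm:example}.
\item Appendix~\ref{app:sobolev} contains the deterministic estimates used in both proofs.
\end{itemize}

\section{Analysis of Arbitrary Adaptive Methods}\label{app:lower}

\subsection{Notation and Set-Up}

Let $H$ be the reproducing kernel Hilbert space of $k$ on $D$, with norm $\|\cdot\|$.
It consists of the restrictions to $D$ of functions in $H^s(\R^d)$.
The latter space carries a constant multiple of the squared norm $\int(\kappa^2+|\xi|^2)^s|\hat u(\xi)|^2\,\mathrm d\xi$, and $\|h\|$ is the smallest norm of an extension of $h$.
We write $\|\cdot\|_2$ for the norm of $L^2(\P)$.

For a design $X$, let $H_X$ be the subspace of functions that vanish on $X$, with orthogonal projection $P_X$.
We abbreviate $H_{X_0}$ and $P_{X_0}$ to $H_0$ and $P_0$.
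By \eqref{eq:std}, the functional $f\mapsto\lambda(f)-\mu_X(\lambda)$ is a finite signed measure, its representer in $H$ is $P_Xz_\lambda$, and $\sigma_X(\lambda)=\|P_Xz_\lambda\|$.

Let $\P$ be $\varepsilon$-standard with $\varepsilon\le1/2$.
By \eqref{eq:def} and Minkowski's inequality,
\begin{equation}
\|\lambda(f)-\mu_X(\lambda)\|_2=\Big(\E\big[(\tilde\mu_X(\lambda)-\mu_X(\lambda))^2+\tilde\sigma_X(\lambda)^2\big]\Big)^{1/2}\le2\sigma_X(\lambda). \label{eq:linear}
\end{equation}
The functions $P_0z_\lambda$ form a dense subspace of $H_0$.
Hence the formula
\[
W(P_0z_\lambda):=\lambda(f)-\mu_{X_0}(\lambda)
\]
defines a linear map $W:H_0\to L^2(\P)$ of norm at most $2$.
Applying the formula to the functional $I-\mu_X(I)$, whose representer vanishes on $X_0$, gives
\begin{equation}
W(P_Xz_I)=I(f)-\mu_X(I). \label{eq:W}
\end{equation}

\subsection{The Uncertainty Inside One Ball}

Let $B\subset D\setminus X_0$ be an open ball.
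Let $H^B\subset H_0$ be the subspace of functions that vanish on $D\setminus B$, with orthogonal projection $P^B$.
Let $\F_B$ be generated by the values of $f$ on $D\setminus B$, the seed of the method and the null sets.
Define
\[
h_B:=P^Bz_I,\qquad \sigma_B:=\|h_B\|,\qquad R_B:=W(h_B),
\]
and put $\bar R_B:=\E[R_B\mid\F_B]$ and $S_B:=\V[R_B\mid\F_B]^{1/2}$.

\begin{lem}\label{lem:ball}
The variables $I(f)-R_B$ and $W(h-P^Bh)$, for $h\in H_0$, are $\F_B$-measurable.
Moreover,
\[
\|\bar R_B\|_2\le\varepsilon\sigma_B,\qquad \|S_B-\sigma_B\|_2\le\varepsilon\sigma_B .
\]
\end{lem}

\begin{proof}
The orthogonal complement of $H^B$ in $H_0$ is the closed span of the functions $P_0k(\cdot,x)$ with $x\in D\setminus B$.
The map $W$ sends each of them to a linear combination of $f(x)$ and $f_{X_0}$.
This proves the assertion about $W(h-P^Bh)$.

Take increasing designs $X_i\subset D\setminus B$ whose union is dense in $D\setminus B$.
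The spaces $H_{X_i}$ decrease to $H^B$, so $P_{X_i}z_I\to h_B$ and $\sigma_{X_i}(I)\to\sigma_B$.
By \eqref{eq:W}, $\mu_{X_i}(I)\to I(f)-R_B$ in $L^2$, so this limit is $\F_B$-measurable.

Since $f$ is continuous and the seed is independent of $f$, martingale convergence gives
\[
\tilde\mu_{X_i}(I)\to\E[I(f)\mid\F_B]\ \text{ in }L^2,\qquad
\tilde\sigma_{X_i}(I)^2\to\V[I(f)\mid\F_B]=S_B^2\ \text{ in }L^1.
\]
Thus $\tilde\mu_{X_i}(I)-\mu_{X_i}(I)\to\bar R_B$ and $\tilde\sigma_{X_i}(I)\to S_B$ in $L^2$.
Passing to the limit in \eqref{eq:def} gives both inequalities.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Fix a closed cube $D'$ in the interior of $D$ and disjoint from $X_0$.
Divide it into $M:=\lceil(8n)^{1/d}\rceil^d$ congruent cubes, so that $8n\le M\le Cn$.
Denote their side by $4r$, and place an open ball of radius $r$ at the centre of each.
Put $a:=M^{-\alpha}$, so that $a\asymp r^{\nu+d}$.

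For each ball, $\sigma_B=\sup\{I(u):u\in H^B,\ \|u\|\le1\}$.
Lemma~\ref{lem:support} bounds this from above, and a non-negative bump in Lemma~\ref{lem:bump}(a) bounds it from below.
Lemma~\ref{lem:offdiag}, summed over the grid of centres, controls the interaction between different balls.
Together they give
\begin{equation}
\sigma_B\asymp a,\qquad \sum_{B'}\|P^Bh_{B'}\|\le Ca\Big(1+\sum_{v\in\mathbb Z^d\setminus\{0\}}|v|^{-d-2s}\Big)\le Ca. \label{eq:geom}
\end{equation}

Consider a method with at most $n$ further nodes in expectation.
Put $\Delta:=I(f)-Q$ and $e:=\|\Delta\|_2$, which we may assume is finite.
Let $\chi_B$ be the indicator that the method never evaluates $f$ in $B$.
Until the method first requests a node in $B$, its run depends only on the seed and on values outside $B$.
Therefore
\begin{equation}
\chi_B,\quad \chi_BQ\quad\text{and}\quad\chi_B\chi_{B'}\quad\text{are $\F_B$-measurable, for all $B'$}. \label{eq:meas}
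\end{equation}
The balls are disjoint, so $\sum_B\P(\chi_B=0)\le n\le M/8$.
Hence the family $\mathcal B$ of balls with $\P(\chi_B=1)\ge3/4$ has at least $M/2$ members.
We test the error against
\[
T:=\sum_{B\in\mathcal B}\chi_BR_B .
\]

\emph{Step 1: $T$ is correlated with the error.}
Let $B\in\mathcal B$.
By Lemma~\ref{lem:ball} and \eqref{eq:meas}, $\chi_B(\Delta-R_B)$ is $\F_B$-measurable.
It is therefore orthogonal to $R_B-\bar R_B$, and
\[
\E[\chi_BR_B\Delta]=\E[\chi_BS_B^2]+\E[\chi_B\bar R_B\Delta].
\]
Lemma~\ref{lem:ball} gives $\|\chi_BS_B\|_2\ge(\sqrt3/2-\varepsilon)\sigma_B$, so the first term is at least $\sigma_B^2/8$.
The second is at least $-\varepsilon\sigma_Be$.
Summing over $\mathcal B$ and using \eqref{eq:geom}, we obtain
\begin{equation}
e\,\|T\|_2\ge\E[T\Delta]\ge cMa^2-C\varepsilon Mae. \label{eq:corr}
\end{equation}

\emph{Step 2: $T$ is not large.}
For $B\in\mathcal B$, put
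\[
U_B:=\sum_{B'\in\mathcal B}\chi_{B'}W(P^Bh_{B'}).
\]
Then $\|U_B\|_2\le Ca$ by \eqref{eq:geom}.
The variable
\[
\chi_B(T-U_B)=\sum_{B'\in\mathcal B}\chi_B\chi_{B'}W(h_{B'}-P^Bh_{B'})
\]
is $\F_B$-measurable, again by Lemma~\ref{lem:ball} and \eqref{eq:meas}.
Since $\|R_B-\bar R_B\|_2\le2\sigma_B$, it follows that
\[
\E[\chi_BR_BT]=\E[\chi_B\bar R_BT]+\E[\chi_B(R_B-\bar R_B)U_B]\le C\varepsilon a\|T\|_2+Ca^2 .
\]
Summing over $\mathcal B$ gives $\|T\|_2^2\le C\varepsilon Ma\|T\|_2+CMa^2$, and hence
\begin{equation}
\|T\|_2\le C(\varepsilon M+\sqrt M)\,a. \label{eq:Tnorm}
\end{equation}

Inserting \eqref{eq:Tnorm} into \eqref{eq:corr} yields
\[
e\ge c\,\frac{Ma}{\varepsilon M+\sqrt M}=c\,\frac{M^{-s/d}}{1+\varepsilon\sqrt M}.
\]
As $M\asymp n$, the theorem follows.
\end{proof}

\section{Analysis of the Hierarchical Model}\label{app:example}

\subsection{Choice of the Steps}

For $h\in H$ and $\eta>0$, let $A_\eta(h)$ be the set of $x$ such that the closed ball of radius $\eta$ about $x$ lies in $\{y\in D:h(y)\ne0\}$.
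Lemma~\ref{lem:uniform} provides a constant $C_0$ and a function $\omega$, with $\omega(\eta)\to0$ as $\eta\to0$, such that
\begin{equation}
|I(h)|\le C_0|A_\eta(h)|^\alpha+\omega(\eta)\qquad\text{whenever }\|h\|\le1. \label{eq:omega}
\end{equation}
Put $q:=\min(\nu,m-\nu)>0$ and $\eta_0:=1$.
Given $\delta\in(0,1]$, choose $\eta_1,\eta_2,\dots$ in turn, each so small that
\begin{equation}
2^{2j(2+\alpha)}\eta_j^d\le\delta^22^{-j},\qquad
\Big(\frac{\eta_j}{\eta_{j-1}}\Big)^q\le2^{-j(3+\alpha)},\qquad
\omega(m\eta_j)\le\tfrac12\,2^{-j\alpha}. \label{eq:steps}
\end{equation}
The constants below do not depend on $\delta$ or on this choice.

\subsection{Repairing a Function that Vanishes on a Design}

For a design $X$, consider the closed subspace
\[
V_{\theta,X}:=\big\{(u,a)\in H_X\oplus\ell^2:\ I(u)+\rho_ja_j=w_jL_j(u)\text{ for all }j\ge1\big\}.
\]
The following lemma says that any function vanishing on $X$ can, on average, be moved into this subspace at small cost.

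\begin{lem}\label{lem:repair}
Let $\theta$ be uniform on $D^p$.
For every design $X$ and every $h\in H_X$,
\[
\E\big[\operatorname{dist}\big((h,0),V_{\theta,X}\big)^2\big]\le C_1\delta^2\|h\|^2,
\]
where $C_1$ depends only on $d$ and $k$.
\end{lem}

\begin{proof}
We may assume that $\|h\|=1$, so that $|I(h)|\le C$.
Fix a smooth function $\psi$, supported in the open unit ball, with $\psi(0)=1$ and $\int\psi=0$.
Write $A_j:=A_{m\eta_j}(h)$.
Let $G_j$ be the event that at least one of $y_1,\dots,y_{2^j}$ lies in $A_j$, and that all pairwise distances between these points exceed $(m+1)\eta_j$.
On $G_j$, take the first $y_i\in A_j$ and set
\[
b_j:=\eta_j^\nu\,\psi\big((\cdot-y_i)/\eta_j\big).
\]
Off $G_j$, set $b_j:=0$.

The support of $b_j$ lies in $\{y\in D:h(y)\ne0\}$, so $b_j\in H_X$ and $I(b_j)=0$.
On $G_j$, the only node of $L_j$ in this support is $y_i$.
Hence $L_j(b_j)=\mathbf 1_{G_j}$.
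Define
\[
u:=h+I(h)\sum_{l\ge1}\frac{b_l}{w_l}.
\]
By Lemma~\ref{lem:bump}(a), the series converges in $H_X$ and $\|u-h\|\le C\delta$.
Also $I(u)=I(h)$.
The pair $(u,a)$ satisfies all the equations defining $V_{\theta,X}$ if
\[
a_j:=\frac{w_jL_j(u)-I(h)}{\rho_j}
=\underbrace{\frac{w_j}{\rho_j}L_j(h)}_{a_j'}
+\underbrace{\frac{w_j}{\rho_j}I(h)\sum_{l\ne j}\frac{L_j(b_l)}{w_l}}_{a_j''}
-\underbrace{\frac{I(h)}{\rho_j}\mathbf 1_{G_j^c}}_{a_j'''} .
\]
It is enough to show that each of the three sequences has mean squared $\ell^2$ norm at most $C\delta^2$.
Note that $w_j/\rho_j=2^{j(1+\alpha)}$.

\emph{First sequence.}
Each $y_i$ is uniform, so Lemma~\ref{lem:bump}(b) and Minkowski's inequality give $\E L_j(h)^2\le C2^{2j}\eta_j^d$.
By \eqref{eq:steps}, $\E(a_j')^2\le C\delta^22^{-j}$.

\emph{Second sequence.}
For $l\ne j$, Lemma~\ref{lem:bump}(c) and \eqref{eq:steps} give $|L_j(b_l)|\le C2^j2^{-j(3+\alpha)}$.
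Since $\sum_l w_l^{-1}=\delta$, we have $|a_j''|\le C\delta2^{-j}$.

\emph{Third sequence.}
Put $\tau:=|I(h)|^{1/\alpha}$, which we may assume is positive.
Then
\begin{equation}
\E\sum_j(a_j''')^2=\delta^2\sum_j(2^j\tau)^{2\alpha}\,\P(G_j^c). \label{eq:third}
\end{equation}
Let $N_j$ be the number of $i\le2^j$ with $y_i\in A_j$.
By pairwise independence,
\[
\P(G_j^c)\le C2^{2j}\eta_j^d+\P(N_j=0).
\]
As $\tau\le C$, the first term contributes at most $C\delta^2$ to \eqref{eq:third}, by \eqref{eq:steps}.
The levels with $2^j\tau<1$ also contribute at most $C\delta^2$, by summing a geometric series.

Now suppose that $2^j\tau\ge1$.
Then $\omega(m\eta_j)\le\tau^\alpha/2$, so \eqref{eq:omega} gives $|A_j|\ge c\tau$.
Thus $t_j:=\E N_j\ge c2^j\tau\ge c$.
By $p$-wise independence, the $p$th central moment of $N_j$ equals that of a binomial variable with the same parameters.
It is therefore at most $C(t_j+t_j^{p/2})\le Ct_j^{p/2}$.
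Markov's inequality gives
\[
\P(N_j=0)\le Ct_j^{-p/2}\le C(2^j\tau)^{-p/2}.
\]
The remaining part of \eqref{eq:third} is thus at most
\[
C\delta^2\sum_{j:\,2^j\tau\ge1}(2^j\tau)^{2\alpha-p/2}\le C\delta^2,
\]
because $p>4\alpha$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:example}}

\begin{proof}
Take $\delta=c_0\varepsilon$ with $c_0:=\min\{1,(2C_1)^{-1/2}\}$, and choose the steps by \eqref{eq:steps}.

(i) Fix $X$ and $\lambda$, and omit them from the notation in \eqref{eq:def}.
Put $h:=P_Xz_\lambda$, so that $\sigma=\|h\|$.
Since $X\supseteq X_0$, the data determine $\theta$ and $\bar f$.
The true posterior is therefore normal, with variance
\[
\tilde\sigma^2=\V[\lambda(g_0)\mid(g_0)_X,Y_1,Y_2,\dots],
\]
computed at this value of $\theta$.

The Gaussian space spanned by $g_0$ and the $\zeta_j$ is isometric to $H_0\oplus\ell^2$.
Under this isometry, $\lambda(g_0)$ corresponds to $(P_0z_\lambda,0)$, and the orthogonal complement of the conditioning variables corresponds to $V_{\theta,X}$.
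So $\tilde\sigma$ is the norm of the projection of $(P_0z_\lambda,0)$ onto $V_{\theta,X}$.
As $V_{\theta,X}\subset H_X\oplus\ell^2$, this is also the projection of $(h,0)$.
By Pythagoras' theorem,
\begin{equation}
\sigma^2-\tilde\sigma^2=\operatorname{dist}\big((h,0),V_{\theta,X}\big)^2. \label{eq:deficit}
\end{equation}
In particular $\tilde\sigma\le\sigma$, and so $(\tilde\sigma-\sigma)^2\le\sigma^2-\tilde\sigma^2$.

The functional $f\mapsto\lambda(f)-\mu$ annihilates $\bar f$ and has variance $\sigma^2$ under $\GP(0,k_0)$.
Since $k_0-k_\theta$ is positive semi-definite,
\[
\E[(\tilde\mu-\mu)^2\mid f_{X_0}]+\tilde\sigma^2=\E[(\lambda(f)-\mu)^2\mid f_{X_0}]\le\sigma^2 .
\]
The left side of \eqref{eq:def} is thus at most $2\E[\sigma^2-\tilde\sigma^2]$.
By \eqref{eq:deficit} and Lemma~\ref{lem:repair}, this is at most $2C_1\delta^2\sigma^2\le\varepsilon^2\sigma^2$.

(ii) By (i), \eqref{eq:linear} and \eqref{eq:rate}, standard BC on a suitable fixed design has error at most $Cn^{-s/d}$.
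This suffices if $\varepsilon\sqrt n\le1$ or $n<2(m+1)$.
Otherwise, use $Q_j$ with the largest $j$ such that $(m+1)2^j\le n$.
By \eqref{eq:Qerr}, its error is at most
\[
\rho_j\le C\varepsilon^{-1}n^{-\alpha}=C\,\frac{n^{-s/d}}{\varepsilon\sqrt n}\le2C\,\frac{n^{-s/d}}{1+\varepsilon\sqrt n}. \qedhere
\]
\end{proof}

\section{Estimates in the Sobolev Space}\label{app:sobolev}

The estimates in this appendix are of a standard kind.
We prove them in the forms used above.

\begin{lem}[Small support]\label{lem:support}
There is $C_0$ such that $\int_D|h|\le C_0|\{h\ne0\}|^\alpha\|h\|$ for all $h\in H$.
\end{lem}

\begin{proof}
Put $t:=|\{h\ne0\}|$.
The cases $t=0$ and $t\ge1/2$ are immediate.
Otherwise, divide $D$ into congruent cubes $K$ of side $\ell$, with $2t\le\ell^d\le2^{d+1}t$.
Then $h$ vanishes on a set $Z_K\subset K$ with $|Z_K|\ge|K|/2$.

The Bramble--Hilbert lemma, which holds for integer and fractional $s$ \citep{DS}, gives a polynomial $v$ of degree less than $s$ with
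\[
\|h-v\|_{L^2(K)}\le C\ell^s|h|_{H^s(K)},
\]
where $|\cdot|_{H^s(K)}$ is the Sobolev--Slobodeckij seminorm.
By compactness, there is $c>0$ such that every polynomial of this degree with unit norm in $L^2(D)$ exceeds $c$ in modulus on three quarters of $D$.
After scaling, this gives
\[
\|v\|_{L^2(K)}\le C\|v\|_{L^2(Z_K)}\le C\|h-v\|_{L^2(K)}.
\]
Hence $\|h\|_{L^2(K)}\le C\ell^s|h|_{H^s(K)}$.
Squaring and summing over $K$ yields $\|h\|_{L^2(D)}\le Ct^{s/d}\|h\|$.
Finally, $\int_D|h|\le t^{1/2}\|h\|_{L^2(D)}$.
\end{proof}

\begin{lem}[Uniform version]\label{lem:uniform}
The function $\omega(\eta):=\sup_{\|h\|\le1}\big(|I(h)|-C_0|A_\eta(h)|^\alpha\big)_+$ tends to zero as $\eta\to0$.
\end{lem}

\begin{proof}
Suppose not.
Then there are $\beta>0$, radii $r_i\to0$ and functions $h_i$ in the unit ball of $H$ with $|I(h_i)|\ge C_0|A_{r_i}(h_i)|^\alpha+\beta$.
This ball is compact in $C(D)$, so we may assume that $h_i\to h$ uniformly, with $\|h\|\le1$.
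Every interior point at which $h\ne0$ lies in $A_{r_i}(h_i)$ for all large $i$.
Fatou's lemma then gives $|I(h)|\ge C_0|\{h\ne0\}|^\alpha+\beta$, contrary to Lemma~\ref{lem:support}.
\end{proof}

\begin{lem}[Separated supports]\label{lem:offdiag}
Let $D'$ be a closed cube in the interior of $D$.
Let $B,B'\subset D'$ be open balls of radius $r$ whose centres are at distance $t\ge4r$.
Then, with $C$ depending also on $D'$,
\[
|\langle u,v\rangle_H|\le C(r/t)^{d+2s}\|u\|\|v\|\qquad\text{for }u\in H^B,\ v\in H^{B'}.
\]
\end{lem}

\begin{proof}
Assume that $\|u\|=\|v\|=1$, and extend both functions by zero to $\R^d$.
These extensions lie in $H^s(\R^d)$, since they are obtained from any extension by multiplying by a smooth cut-off that equals one on $D'$ and is supported in $D$.
By Lemma~\ref{lem:support}, their $L^1$ norms are at most $Cr^{s+d/2}$.

Write $\langle\cdot,\cdot\rangle$ for the inner product of $H^s(\R^d)$.
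The function $(\kappa^2+|\xi|^2)^s$ is a symbol of order $2s$.
Away from the origin, its convolution kernel is therefore a smooth function $J$ with $|J(x)|\le C|x|^{-d-2s}$ \citep[Ch.~VI, \S4]{Stein}.
After absorbing the normalising constant into $J$, mollification gives
\[
\langle u,w\rangle=\iint u(x)J(x-y)w(y)\,\mathrm dx\,\mathrm dy
\]
for every $w\in H^s(\R^d)$ supported at a positive distance from $B$.
Taking $w=v$ shows that $|\langle u,v\rangle|\le C(r/t)^{d+2s}$.

Let $\Pi$ be the orthogonal projection of $H^s(\R^d)$ onto the functions that vanish on $D$.
Such a function $w$ is supported at a fixed distance from $D'$, and $\sup|w|\le C\|w\|_{H^s(\R^d)}$.
The same formula thus gives $\|\Pi u\|_{H^s(\R^d)}\le Cr^{s+d/2}$, and likewise for $v$.
The extensions of smallest norm are $u-\Pi u$ and $v-\Pi v$, so
\[
\langle u,v\rangle_H=\langle u,v\rangle-\langle\Pi u,\Pi v\rangle .
\]
Since $t\le\sqrt d$, the result follows.
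\end{proof}

\begin{lem}[Bumps and differences]\label{lem:bump}
Let $\psi$ be smooth and supported in the open unit ball, and put $b_{y,\eta}:=\eta^\nu\psi((\cdot-y)/\eta)$.
For $x,y\in D$ and $\eta,\eta'\in(0,1]$, with $C$ depending also on $\psi$:
\begin{enumerate}
\item[(a)] $\|b_{y,\eta}\|\le C$;
\item[(b)] $\int_DL_{x,\eta}(h)^2\,\mathrm dx\le C\eta^d\|h\|^2$ for all $h\in H$;
\item[(c)] $|L_{x,\eta}(b_{y,\eta'})|\le C\min\{(\eta'/\eta)^\nu,(\eta/\eta')^{m-\nu}\}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Since $2\nu+d=2s$, a change of variables bounds the squared norm by $C\int(\eta^2\kappa^2+|\xi|^2)^s|\hat\psi(\xi)|^2\,\mathrm d\xi$.

(b) As $m\ge s$, we have $|1-\exp(\mathrm i\eta\xi_1)|^m\le C|\eta\xi|^s$.
Plancherel's theorem, applied to the extension of $h$ of smallest norm, bounds the integral by $C\eta^{2s-2\nu}\|h\|^2$.

(c) An $m$th difference of a function $b$ with step $\eta$ is at most $2^m\sup|b|$ in modulus, and also at most $\eta^m\sup|\partial_1^mb|$.
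These give the two bounds.
\end{proof}

\end{document}
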